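# HEALPix: a sharp sampling theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

Rotating a sampled spherical signal, or asking whether a convolution commutes with rotations, presupposes that the samples determine the signal. HEALPix, the standard sampling of cosmology and of many spherical neural networks, is used up to degree $L=3N-1$, where $N=N_{side}$, without such a guarantee. We prove that the samples do determine every signal of degree at most $3N-1$. We then determine the logarithm of the condition number over this whole range, up to constants: it grows like $(L-\sqrt6N)_+^2/N$. Reconstruction is therefore stable exactly when $L\le\sqrt6N+O(\sqrt N)$, and exponentially unstable at the customary limit. The same threshold governs graph convolutions. Below it, a number of neighbors independent of $N$ reproduces the Laplace–Beltrami operator on the entire band to any accuracy. Above it, no map with a subexponential Lipschitz constant does. Finally, turning the polar rings by a quadratic phase, which keeps every sample in its own pixel, raises the threshold to $\sqrt{3\pi}N>3N$.

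## 1 Introduction

HEALPix (Górski et al., 2005) divides the sphere into $12N^2$ pixels of equal area, with centers on rings of constant latitude. DeepSphere (Defferrard et al., 2020) builds a convolutional network on a graph of these centers, and trades cost against rotation equivariance through the number of neighbors. To define equivariance, its authors need a space of signals on which sampling is invertible. They note that such a space is unknown for most samplings, assume it in their theory, and work with degrees up to $3N-1$ in their measurements. Their theorems concern a fixed signal as $N\to\infty$. This leaves open which signals a given HEALPix map represents, and on which of them a convolution can be faithful to the sphere.

Exact sampling theorems exist for equiangular grids (Driscoll & Healy, 1994; McEwen & Wiaux, 2011) and for specially designed rings (Khalid, 2026). HEALPix is usually described as having none (Price & McEwen, 2024). Its software takes $3N-1$ as the default band limit, and its documentation asserts that the sampled harmonics are independent up to that degree. We know of no proof. Ranks have been computed at small resolutions (Bilbao-Ahedo et al., 2017). In practice, coefficients are found by a least-squares iteration (see Drake & Wright, 2020), which is observed to converge quickly at $L=2N$ and to stall at $L=3N$ (Leistedt et al., 2013). Recent work describes the local pixel spacings (arXiv:2612.31535) and the aliasing of needlets (arXiv:2612.40907).

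General sampling theory leaves a wide gap. The covering criterion of Marzo & Pridhnani (2014) needs a mesh norm below $\pi/(2L)$, which for HEALPix forces $L<1.93N$. Density conditions (Marzo, 2007) only exclude degrees above $\sqrt{12}N\approx3.46N$.

We show that the limit is $\sqrt6N\approx2.45N$, find the width of the transition and the growth of the instability, and remove the obstruction by a small change of the sampling.

## 2 Method

**Sampling.** Let $N\ge1$ be an integer, $n=12N^2$ and $\Lambda=\sqrt6N$. We use the colatitude $\theta$, the longitude $\varphi$ and the height $z=\cos\theta$. The sampling $\mathcal V$ consists of rings $j=1,\dots,4N-1$ at heights
$$z_j=1-\frac{j^2}{3N^2}\quad(j\le N),\qquad z_j=\frac{4N-2j}{3N}\quad(N\le j\le3N),\qquad z_{4N-j}=-z_j .$$
In particular $j=\Lambda\sin(\theta_j/2)$ for $j\le N$. Ring $j$ carries $n_j=4\min(j,N,4N-j)$ points, at longitudes $2\pi(l+t_j)/n_j$, $l\in\mathbb Z$. The rings $N\le j\le3N$ form the *belt*, where the offsets are $t_j=(j-N+1)/2$. The other rings form the two *caps*. HEALPix has $t_j=1/2$ on the caps.

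**Twisting.** The *twisted sampling* differs from HEALPix only in the cap offsets:
$$t_j=t_{4N-j}=\frac12+\frac{j^2}{59},\qquad 1\le j<N .$$
Offsets matter modulo $1$, so each point moves along its ring by less than half a spacing and stays in its pixel. The pixel hierarchy and the ring-by-ring fast transforms remain available.

**Signals.** Let $\Pi_L$ be the complex span of the spherical harmonics of degree at most $L$. The Laplace–Beltrami operator $\Delta$ has eigenvalues $\ell(\ell+1)$. The norm $\|f\|$ is that of $L^2$ for the uniform probability measure. The sampling operator is $Tf=(f(x))_{x\in\mathcal V}$, and vectors are normed so that $\|Tf\|^2=\frac1n\sum_x|f(x)|^2$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A subscript $\varepsilon$ allows dependence on $\varepsilon$.

## 3 Sampling and equivariance

### 3.1 Problem formulation

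We study the smallest singular value
$$\sigma(N,L)=\min_{0\ne f\in\Pi_L}\frac{\|Tf\|}{\|f\|}.$$
Sampling is invertible on $\Pi_L$ when $\sigma>0$. For $L\le4N$ the largest singular value lies in $[1,C]$ (see (3) below), so $1/\sigma$ is the condition number up to a constant.

The same number governs the rotation operators $\mathbf R_{\mathcal V}(g)=TR(g)T^{-1}$ of Defferrard et al. (2020), where $R(g)f=f\circ g^{-1}$. The mean of $\|TR(g)f\|^2$ over $g\in SO(3)$ is $\|f\|^2$. Hence, on $T\Pi_L$,
$$\frac1\sigma\le\max_g\|\mathbf R_{\mathcal V}(g)\|\le\frac C\sigma .$$

### 3.2 Finding the band limit

In exact arithmetic the customary limit is valid.

**Theorem 3.1.** *For every $N$ and every choice of cap offsets, $T$ is injective on $\Pi_{3N-1}$, and $\sigma(N,3N-1)\ge e^{-CN}$.*

Stability ends earlier. The following is our main result.

**Theorem 3.2.** *For HEALPix, all $N\ge1$ and all $0\le L\le3N-1$,*
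$$c\,e^{-CD}\le\sigma(N,L)\le C\,e^{-cD},\qquad\text{where } D=\frac{(L-\sqrt6N)_+^2}{N}.$$
*If $D\ge C$, then at least $cD^2$ singular values of $T$ on $\Pi_L$ are smaller than $e^{-cD}$.*

Up to $L=\sqrt6N+O(\sqrt N)$, conjugate gradients thus recover a signal to accuracy $\eta$ in $O(\log(1/\eta))$ transforms, at every resolution. At $L=3N-1$, a fixed positive fraction of the singular values is exponentially small, and some rotation operators are exponentially large.

The obstruction is explicit. The function $\cos S$, with
$$S(\theta,\varphi)=2\Lambda\,\varphi\sin(\theta/2),\tag{1}$$
vanishes at every sample of the northern cap. Near the pole and along the meridian $\varphi=0$, where successive rings line up, its local frequency $|\nabla S|$ falls to $\Lambda$. Most of the work is to show that nothing worse happens, either at the poles or where the caps meet the belt.

### 3.3 Analysis of the twisted sampling

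Twisting prevents the rings from lining up.

**Theorem 3.3.** *Let $0<\varepsilon<1$. For the twisted sampling and large $N$,*
$$\sigma\big(N,(\sqrt{3\pi}-\varepsilon)N\big)\ge c_\varepsilon .$$
*In particular $\inf_N\sigma(N,3N-1)>0$. No cap offsets give a larger constant: for any choice of them, $\sigma\big(N,(\sqrt{3\pi}+\varepsilon)N\big)\to0$.*

Stable reconstruction at degree $L$ therefore needs asymptotically $2L^2$ HEALPix samples, and $(4/\pi)L^2$ twisted ones.

### 3.4 Consequences for graph convolutions

A graph convolution is a polynomial in a sparse matrix, and is nearly equivariant when that matrix acts like $\Delta$. We normalize by $N^{-2}$, so that the target is bounded on the band.

**Theorem 3.4.** *Fix $\varepsilon,\eta\in(0,1/2)$ and let $N$ be large.*

*(i) On HEALPix there is a real matrix $\mathbf A$ such that*
$$\|\mathbf ATf-N^{-2}T\Delta f\|\le\eta\|f\|\qquad\text{for all }f\in\Pi_{(\sqrt6-\varepsilon)N}.$$
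*Each row is supported on the $k\le C_\varepsilon\log^2(1/\eta)$ nearest vertices, and $\|\mathbf A\|\le C_\varepsilon\log^2(1/\eta)$. On the twisted sampling, the same holds with $\sqrt{3\pi}$ in place of $\sqrt6$.*

*(ii) On HEALPix, let $\Psi:\mathbb R^n\to\mathbb R^n$ have Lipschitz constant at most $e^{c_\varepsilon N}$. Then some real $f\in\Pi_{(\sqrt6+\varepsilon)N}$ with $\|f\|\le1$ satisfies*
$$\|\Psi(Tf)-N^{-2}T\Delta f\|\ge c_\varepsilon .$$

The weights in (i) may be signed and asymmetric. Part (ii) covers complete graphs and nonlinear networks of any depth. Adding neighbors thus buys arbitrary accuracy below the threshold, and cannot do so above it.

## 4 Conclusion

HEALPix determines signals up to degree $3N-1$, and determines them stably up to degree $\sqrt6N+O(\sqrt N)$. The second limit also decides whether rotations and Laplacians can be implemented stably on the samples. New offsets for the polar rings make the whole customary band stable.

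These are worst-case statements, and they do not contradict good accuracy on smooth or random inputs. The stability constants come partly from compactness arguments, and we have not estimated them numerically. Measuring the gain from twisting at the resolutions in use is a natural next step.

# Supplementary Material

## A Proof of Theorem 3.1

**Preliminaries.** The following facts are used throughout. Every $f\in\Pi_L$ splits by order as
$$f=\sum_{|m|\le L}g_m(\theta)e^{im\varphi},\qquad g_m=\sin^{|m|}\theta\;p_m(z),\qquad\deg p_m\le L-|m|.$$
We have $\|f\|^2=\sum_m\|g_m\|^2$, where $\|g\|^2=\frac12\int_{-1}^1|g|^2dz$, and $\|f\|_\infty\le(L+1)\|f\|$.

Let $a_{j,m}$ be the mean of $fe^{-im\varphi}$ over the samples of ring $j$, and let $w_j=n_j/n$. Then
$$a_{j,m}=\sum_{l\in\mathbb Z}e^{2\pi ilt_j}g_{m+ln_j}(\theta_j),\qquad\|Tf\|^2=\sum_jw_j\sum_{m\bmod n_j}|a_{j,m}|^2.\tag{2}$$
The orders $m+ln_j$ with $l\ne0$ are the *aliases* of $m$ on ring $j$.

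For any offsets, the samples are $c/N$-separated. Summing the interior elliptic estimate over disjoint discs around them gives, for smooth $u$,
$$\|Tu\|\le C\big(\|u\|+N^{-2}\|\Delta u\|\big).\tag{3}$$

For integers $Q,r\ge1$, the zonal kernel
$$P_{Q,r}(\theta)=\left(\frac{\sin(Q\theta/2)}{Q\sin(\theta/2)}\right)^{2r}\le\min\left(1,\Big(\frac{\pi}{Q\theta}\Big)^{2r}\right)\tag{4}$$
is nonnegative, has degree less than $Qr$, and equals $1$ at $\theta=0$.

**Building the proof.** Let $L=3N-1$. On the belt, orders $|m|\le N$ have no alias in $[-L,L]$. The others form pairs $(m,m-4N)$ with $N<m<3N$, for which
$$a_{j,m}=g_m(\theta_j)+(-1)^{j-N+1}g_{m-4N}(\theta_j).\tag{5}$$
The cross term is $g_m\overline{g_{m-4N}}=(1-z^2)^{2N}u(z)$, where $u$ is a polynomial of degree at most $2L-4N<2N$. The $2N+1$ belt heights are equally spaced, so the finite difference of $u$ of order $2N$ vanishes on them. With
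$$\omega_j=\binom{2N}{j-N}(1-z_j^2)^{-2N},$$
all cross terms cancel, and we obtain the exact identity
$$\sum_{j=N}^{3N}\frac{\omega_j}{4N}\sum_{x\in\text{ring }j}|f(x)|^2=\sum_{j=N}^{3N}\omega_j\sum_m|g_m(\theta_j)|^2 .$$
Since $1\le\omega_j\le e^{CN}$, it follows that $|g_m(\theta_j)|\le e^{CN}\|Tf\|$ for every order and every belt ring.

Lagrange interpolation at $d+1$ points of $[-1,1]$ separated by $1/(3N)$ has Lebesgue constant at most
$$\sum_{l=0}^d\frac{(6N)^d}{l!\,(d-l)!}=\frac{(12N)^d}{d!}\le e^{12N}.$$
If $|m|\ge N-1$, then $\deg p_m\le2N$. Interpolating $p_m$ on the belt, where $\sin\theta\ge c$, gives $\|g_m\|_\infty\le e^{CN}\|Tf\|$.

If $|m|\le N-2$, use the rings with $\min(j,4N-j)\ge N/2$. There are at least $3N$ of them, their heights are $1/(3N)$-separated, and $\sin\theta_j\ge c$. They have $n_j\ge2N$, so every alias of $m$ has already been bounded. Equation (2) and interpolation again give $\|g_m\|_\infty\le e^{CN}\|Tf\|$. Summing over $m$ proves the theorem. $\square$

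## B Proof of Theorem 3.2

### B.1 The upper bound

For $0<\eta\le1/4$, put $\theta=\eta u$ and $\varphi=\eta v$. The box $\mathcal B=\{1\le u\le2,\ |v|\le1\}$ lies in the northern cap and has measure comparable to $\eta^3$. At its samples, the phase (1) equals $2j\varphi\in\pi(\mathbb Z+\frac12)$, so $e^{2iS}=-1$.

Let $k=\lfloor N\eta^4\rfloor\ge1$. Call a smooth function $\psi$ supported in $\mathcal B$ an *amplitude* if
$$|\partial_{u,v}^\alpha\psi|\le(C_1k)^{|\alpha|}\qquad\text{for }|\alpha|\le2k+2,$$
where $C_1$ is a large absolute constant. Convolving the indicator of a smaller box with $2k+2$ bumps of width $c/k$ gives an amplitude $\chi$ equal to $1$ on a fixed inner box $\mathcal B'$. This is Ehrenpreis's cutoff (Hörmander, 1983, §1.4).

**Proposition 1.** *Let $\psi$ be an amplitude, $|a|\le2$ and $F_a=\psi e^{iaS}$. Let $f_a$ be the projection of $F_a$ on the eigenvalues $\lambda$ of $\Delta$ with $|\lambda-a^2\Lambda^2|\le C_2N^2\eta^2$. For a suitable absolute $C_2$,*
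$$\|F_a-f_a\|+\|T(F_a-f_a)\|\le Ce^{-k}\eta^{3/2}.$$

*Proof.* We have
$$e^{-iaS}(\Delta-a^2\Lambda^2)e^{iaS}=a^2(|\nabla S|^2-\Lambda^2)+ia\,\Delta S-2ia\nabla S\cdot\nabla+\Delta,$$
$$|\nabla S|^2-\Lambda^2=\Lambda^2\big(\varphi^2\cos^2(\theta/2)+\tan^2(\theta/2)\big).$$
In the variables $(u,v)$, the coefficients of order $0$, $1$ and $2$ are $O(N^2\eta^2)$, $O(N\eta^{-2})$ and $O(\eta^{-4})$. These bounds hold in the complex $\frac14$-neighborhood of $\mathcal B$. As $k\le N\eta^4$, the operator has the form
$$N^2\eta^2\sum_{|\alpha|\le2}b_\alpha\,k^{-|\alpha|}\partial^\alpha,\qquad|\partial^\beta b_\alpha|\le C\beta!\,4^{|\beta|}\text{ on }\mathcal B .$$

Suppose that $|\partial^\gamma h|\le M(C_1k)^{|\gamma|}$ up to some order $r\le2k+2$. For $|\gamma|\le r$, Leibniz's rule gives
$$|\partial^\gamma(b_\alpha h)|\le CM(C_1k)^{|\gamma|}\sum_\beta\Big(\frac{4|\gamma|}{C_1k}\Big)^{|\beta|}\le CM(C_1k)^{|\gamma|}.$$
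Each application of the operator thus uses two derivatives and multiplies $M$ by $CN^2\eta^2$. Hence
$$\|(\Delta-a^2\Lambda^2)^{k+1}F_a\|\le(C_0N^2\eta^2)^{k+1}\eta^{3/2}$$
for an absolute $C_0$. Take $C_2=eC_0$. The spectral theorem bounds $\|F_a-f_a\|+N^{-2}\|\Delta(F_a-f_a)\|$ by $Ce^{-k}\eta^{3/2}$, and (3) concludes. $\square$

Since $\sigma\le1$, we may assume that $D$ is large. Choose $\eta^2=c(L-\Lambda)/N$, with $c$ so small that $\eta\le1/4$ and $f_{\pm1}\in\Pi_L$. Then $k$ is comparable to $D$.

Let $U$ be a trigonometric polynomial of degree at most $k$ in each of $u$ and $v$, with period cell $\mathcal B'$ and $\|U\|_\infty=1$. By Bernstein's inequality, $\psi=\chi U$ is an amplitude if $C_1$ was chosen large enough. Also $|U|\ge\frac12$ on a square of side $c/k$ in $\mathcal B'$. Since $S$ is linear in $v$ with slope at least $k$, we get $\|\psi\cos S\|\ge c\eta^{3/2}/k$.

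The function $F_1+F_{-1}=2\psi\cos S$ vanishes on $\mathcal V$. By Proposition 1, $f=f_1+f_{-1}$ is nonzero and $\|Tf\|\le Cke^{-k}\|f\|$. The map $U\mapsto f$ is linear, so this inequality holds on a subspace of $\Pi_L$ of dimension $(2k+1)^2$. This proves the upper bound and the count of small singular values. $\square$

### B.2 The lower bound

**Preliminaries.** The first tool is a restricted-range inequality, of a kind familiar from weighted approximation (Levin & Lubinsky, 2001). We need its exact exponents.

**Proposition 2.** *Let $0\le m<K$ be integers and $g=\sin^m\theta\,p(z)$, with $\deg p\le K-1-m$. Write $\xi=K\sin\theta$. Let $0<\nu<K$ and $s=\nu/K$.*

*(i) If $\xi<\nu\le m$ and $y_0=\sqrt{1-\xi^2/\nu^2}$, then*
$$|g(\theta)|^2\le\frac{CK^2}{\nu^2-\xi^2}\exp\Big(-\tfrac23(1-s^2)\nu y_0^3-2(m-\nu)y_0\Big)\|g\|^2 .$$

*(ii) If $\nu s^2<m\le\nu$, then*
$$\|g\|^2\le3\exp\Big(\frac{4(\nu-m)^{3/2}}{3(m-\nu s^2)^{1/2}}\Big)\,\|g\,\mathbf 1_{\xi\ge\nu}\|^2 .$$

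*Proof.* Put $b=\sqrt{1-s^2}$, and let $\rho(z)=\sqrt{z^2-b^2}$ be the branch asymptotic to $z$. The function
$$F(z)=p(z)\Big(\frac{sz+\rho}{b}\Big)^m\Big(\frac b{z+\rho}\Big)^K$$
is holomorphic off $[-b,b]$ and is $O(1/z)$ at infinity. Both of its boundary values on the slit have modulus $|g|$. For $b<z<1$, we have $|F|=|g|e^{-\Phi}$, where
$$\Phi=K\operatorname{artanh}(sy)-m\operatorname{artanh}y,\qquad y=\frac{\rho}{sz}\in(0,1).$$
Cauchy's formula gives $|F(z)|\le\frac1\pi\int_{-b}^b|g(t)|(z-t)^{-1}dt$, with $g$ read as a function of height. The same holds symmetrically for $z<-b$. The Cauchy–Schwarz and Hilbert inequalities yield, respectively,
$$|g(z)|^2\le\frac{e^{2\Phi}}{|z|-b}\int_{-b}^b|g|^2,\qquad\int_{b<|z|<1}|g|^2e^{-2\Phi}\le2\int_{-b}^b|g|^2 .$$

In case (i), the power series of $\operatorname{artanh}$ gives $\Phi\le-\nu(1-s^2)y^3/3-(m-\nu)y$. It remains to note that $y\ge y_0$ and $|z|-b\ge(\nu^2-\xi^2)/(2K^2)$. In case (ii), it gives $\Phi\le(\nu-m)y-(m-\nu s^2)y^3/3$, which we maximize over $y\ge0$. $\square$

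The second tool follows the use of Wirtinger's inequality in sampling (Gröchenig, 1992).

**Proposition 3.** *Let $N$ be large, and let $Z\subset[0,\pi]$ be a closed interval whose ends are rings or poles. For $g\in C^1(Z)$,*
$$8N^2\int_Z|g|^2dz\le\int_Z|\partial_\theta g|^2dz+CN^2\sum_{\theta_j\in Z}w_j|g(\theta_j)|^2 .$$
*Consequently, if $ge^{im\varphi}\in\Pi_{2.7N}$, then*
$$c\|g\|^2\le\sum_jw_j|g(\theta_j)|^2\le C\|g\|^2.\tag{6}$$

*Proof.* Consecutive colatitudes differ by between $2/(3N)$ and $2/(\sqrt5N)$, and $\sin^2\theta_1\ge5/(9N^2)$. Suppose that $g$ vanishes on two consecutive rings, and set $h=g\sqrt{\sin\theta}$. On the cell between them,
$$\int|\partial_\theta g|^2dz=\int\Big(|h'|^2-\tfrac14(1+\sin^{-2}\theta)|h|^2\Big)d\theta\ge11N^2\int|g|^2dz$$
by Wirtinger's inequality. The disc $\theta<\theta_1$ has radius asymptotic to $2/\Lambda$. Its first Dirichlet eigenvalue is asymptotic to $(2.404\ldots)^2\Lambda^2/4$, and so exceeds $8.6N^2$.

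For general $g$, subtract on each cell the linear interpolant of its end values, or a constant on a polar disc. This interpolant $g_*$ satisfies
$$\int\big(N^2|g_*|^2+|\partial_\theta g_*|^2\big)dz\le CN^2\sum_{\text{ends}}w_j|g(\theta_j)|^2 .$$
The gap between $8.6$ and $8$ absorbs the cross terms, and summing over cells proves the first claim.

If $ge^{im\varphi}\in\Pi_{2.7N}$, then $\|\partial_\theta g\|^2\le7.5N^2\|g\|^2$, which gives the left side of (6). The right side is (3). $\square$

The *spectrum* of a bounded function or sequence means the support of its distributional Fourier transform.

**Proposition 4.** *Let $G$ be bounded on $\mathbb R$, with spectrum in $[-\rho,\rho]$ for some $\rho<\pi$. If $G(j)$ decays exponentially as $j\to\pm\infty$ through the integers, then $G=0$.*

*Proof.* By Poisson summation, $\sum_jG(j)e^{-ij\omega}$ is the $2\pi$-periodization of $\hat G$, so it vanishes near $\omega=\pi$. It is real analytic, hence zero. The translates of $\hat G$ have disjoint supports, so $\hat G=0$. $\square$

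**Building the proof.** Suppose that the lower bound fails. Then there is a sequence of triples $(N,L,f)$ with $f\in\Pi_L$ and
$$\|f\|=1,\qquad\|Tf\|=e^{-E},\qquad E/(1+D)\to\infty .$$
All limits below are along this sequence. Theorem 3.1 gives $E\le CN$, so $N\to\infty$. Put
$$H=\sqrt{E(1+D)},\qquad\delta=\sqrt{H/N},\qquad K=\lfloor\Lambda(1+\delta)\rfloor,\qquad M_*=20N\sqrt\delta .$$
Then $H\to\infty$, $H=o(E)$ and $\delta\to0$, and eventually $f\in\Pi_{K-1}$. We argue in the northern cap, the southern one being identical. There,
$$\xi_j:=K\sin\theta_j=2j\,\frac K\Lambda\sqrt{1-j^2/\Lambda^2}\qquad(j\le N).\tag{7}$$
By (2) and Cauchy–Schwarz, whenever $n_j>2|m|$,
$$|g_m(\theta_j)|^2\le2|a_{j,m}|^2+C\sum_{l\ne0}l^2|g_{m+ln_j}(\theta_j)|^2 .\tag{8}$$
The sum of $w_j|a_{j,m}|^2$ over these pairs $(j,m)$ is at most $e^{-2E}$.

Call an order $q$ *far* on ring $j$ if $|q|\ge5n_j/8$. On the belt, far orders exceed $K$ and do not occur. On the cap, Proposition 2(i) with $\nu=2.1j\le0.9K$ gives
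$$w_j|g_q(\theta_j)|^2\le Ce^{-c_1|q|}\qquad(q\text{ far}).\tag{9}$$

*Step 1: bounded orders.* Fix $m$. If $n_j\ge4|m|$, all aliases of $m$ are far, so
$$w_j|g_m(\theta_j)|^2\le2w_j|a_{j,m}|^2+Ce^{-cn_j},\tag{10}$$
and the last term is absent on the belt.

Regard $g_m$ as an even or odd trigonometric polynomial in $\theta$. The functions $r\mapsto g_m(2r/\Lambda)/N$ are uniformly bounded, and have exponential type at most $2+o(1)$. Any locally uniform subsequential limit $G$ has spectrum in $[-2,2]$. For fixed $j$, we have $\Lambda\theta_j/2\to j$ and $w_j=j/(3N^2)$. So (10) shows that $G(j)$ decays exponentially, and $G=0$ by Proposition 4.

Thus $w_j|g_m(\theta_j)|^2\to0$ for each fixed $j$. For fixed $R\ge4|m|$, the rings with $n_j\ge R$ contribute at most $o(1)+Ce^{-cR}$, by (10). Now (6) gives $\|g_m\|\to0$. We may therefore choose $M\to\infty$, with $M\le M_*$, such that $\sum_{|m|\le M}\|g_m\|^2\to0$.

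For later use, (9) implies
$$\sum_j\ \sum_{q\text{ far},\ |q|>M}q^2e^{c_1|q|/2}\,w_j|g_q(\theta_j)|^2\le C\sum_{q>M}q^3e^{-c_1q/2}=o(1).\tag{11}$$

*Step 2: orders $M<|m|\le M_*$.* We discard the rings on which an order is seriously aliased, and extrapolate from the others. This works because the aliases on the remaining rings decay with an exponent $\sqrt2$ times larger than the exponent lost in extrapolation.

Take $m>0$; negative orders are treated in the same way. Choose $B\to\infty$ so slowly that $B\delta$, $BM^{-2/3}$ and $B^{3/2}H/E$ tend to $0$. Put
$$d=B(\delta m+m^{1/3}),\qquad x_m=d^{3/2}m^{-1/2}.$$
Uniformly in $m$, we have
$$1+\delta m=o(d),\qquad d=o(m),\qquad x_m=o(d),\qquad x_m\le CB^{3/2}H=o(E).$$
Call ring $j$ *clean* for $m$ if $n_j/2\ge m+d$. We claim that
$$\|g_m\|^2\le Ce^{1.6x_m}\sum_{j\text{ clean}}w_j|g_m(\theta_j)|^2 .\tag{12}$$

By (7), rings that are not clean have $\xi_j\le m+1.01d$. In (4), take $Q=\lceil25e\pi K/d\rceil$ and $r=\lfloor N/(10Q)\rfloor\ge cd$. The kernel has mass at least $c(Qr)^{-2}$, by Bernstein's inequality. Its mass beyond distance $0.04d/K$ is at most $CQ^{-2}e^{-2r}$. Normalize it, and convolve it with the indicator of $\{\xi\ge m+1.05d\}$. The result is a polynomial $\chi(z)$ of degree at most $N/10$, with $0\le\chi\le1$. It is at least $\frac12$ on $\{\xi\ge m+1.1d\}$, and at most $Ce^{-cd}$ on the rings that are not clean.

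Applying (6) to $\chi g_m$ and to $g_m$ gives
$$\|g_m\mathbf 1_{\xi\ge m+1.1d}\|^2\le C\sum_{j\text{ clean}}w_j|g_m(\theta_j)|^2+Ce^{-cd}\|g_m\|^2 .$$
Now use Proposition 2(ii) with $\nu=m+1.1d=o(K)$. Its exponent is at most $1.6x_m$, because $\frac43(1.1)^{3/2}<1.54$. Since $x_m=o(d)$, the last term is absorbed, and (12) follows.

Insert (8) into (12) and sum over $m$. The terms $a_{j,m}$ contribute at most $Ce^{o(E)-2E}=o(1)$. A ring and an alias $q$ determine $m$ and $l$, and both have modulus at most $|q|$. As $x_m=o(m)$, the far aliases contribute $o(1)$, by (11).

An alias that is not far has $l=-1$ and lies on a cap ring with $j<2m/3$. Writing $h=2j-m$, we then have
$$d\le h<m/3,\qquad|q|=m+2h,\qquad\xi_j=2j(1+O(\delta))=m+h+o(h).$$
Apply Proposition 2(i) with $\nu=|q|=o(K)$. Its prefactor, multiplied by $w_j$, is at most $C/h$. Its decay exponent is
$$(1+o(1))\,\frac{4\sqrt2}3\,\frac{h^{3/2}}{m^{1/2}}\,\frac{(1+3h/(2m))^{3/2}}{(1+2h/m)^2}.$$
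This is at least $1.8h^{3/2}m^{-1/2}$ if $h\le2d$, and at least $1.2h^{3/2}m^{-1/2}$ if $h>2d$. In both cases it is at least $1.6x_m+0.2h^{3/2}m^{-1/2}$. Therefore
$$e^{1.6x_m}w_j|g_q(\theta_j)|^2\le\frac Ch\exp\big(-c\,h^{3/2}|q|^{-1/2}\big)\|g_q\|^2.\tag{13}$$

For fixed $q$, distinct rings of the cap give distinct integers $h\ge cB|q|^{1/3}$. By comparison with $\int x^{-1}e^{-cx^{3/2}}dx$, the sum of the factors in (13) over these $h$ tends to zero, uniformly in $q$. Since $\sum_q\|g_q\|^2=1$, we obtain $\sum_{M<|m|\le M_*}\|g_m\|^2\to0$.

*Step 3: the remaining orders on the caps.* Delete from $f$ all orders $|m|\le M_*$. By Steps 1 and 2 and by (3), we now have $\|f\|\to1$ and $\|Tf\|\to0$.

Consider $j\le N$ and a remaining order $q$ with $2j\le|q|<2.5j$. Then $j^2/\Lambda^2>10\delta$, so (7) gives $\xi_j\le2j-\delta|q|$. Put
$$h=|q|-2j+\delta|q|,\qquad\nu=\min(|q|,2.1j).$$
Then $\nu-\xi_j\ge h/5$, and Proposition 2(i) bounds $w_j|g_q(\theta_j)|^2$ by the right side of (13). For fixed $q$, the values of $h$ are $2$-separated, and $h|q|^{-1/3}\ge\delta M_*^{2/3}\ge H^{2/3}\to\infty$. So these terms also sum to $o(1)$.

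Together with (11), this controls all orders $|q|\ge2j$. Inequality (8) then controls the smaller ones. Hence
$$\sum_{j\le N\text{ or }j\ge3N}w_j\sum_m|g_m(\theta_j)|^2=o(1).\tag{14}$$

*Step 4: energy.* Since $f\in\Pi_{K-1}$,
$$\|\nabla f\|^2=\frac12\sum_m\int\Big(|\partial_\theta g_m|^2+\frac{m^2|g_m|^2}{\sin^2\theta}\Big)dz\le(6+o(1))N^2.\tag{15}$$
On the caps, Proposition 3 and (14) bound the energy below by $8N^2$ times the squared norm, minus $o(N^2)$. By (2), the same holds on the belt for the orders that have no alias there.

The other orders form pairs $(m,m-4N)$, both of modulus at least $4N-K\ge1.5N$. Put $u_\pm=(g_m\pm g_{m-4N})/\sqrt2$. The belt energy of the pair is at least
$$\frac12\sum_\pm\int_{-2/3}^{2/3}\Big(\sin^2\theta\,|\partial_zu_\pm|^2+\frac{(1.5N)^2}{\sin^2\theta}|u_\pm|^2\Big)dz .$$
By (5), each $u_\pm$ equals $a_{j,m}/\sqrt2$ on every second ring. Add the two boundary rings of the belt to these nodes. By (2) and (14), the values $|u_\pm|^2/N$ at the nodes sum to $o(1)$ over all pairs.

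The nodes cut the belt into cells of $z$-length $2/(3N)$ or $4/(3N)$. Subtract the linear interpolant and apply Wirtinger's inequality. As $3\pi/4>2.35$, each cell satisfies
$$\int|\partial_zu_\pm|^2dz\ge(2.35N)^2\int|u_\pm|^2dz-CN\sum_{\text{ends}}|u_\pm|^2 .$$
On a cell, $\sin\theta$ is constant up to a factor $1+O(1/N)$, and
$$2.35^2\sin^2\theta+\frac{1.5^2}{\sin^2\theta}\ge2\cdot2.35\cdot1.5>7 .$$
Adding all contributions gives $\|\nabla f\|^2\ge(7-o(1))N^2$. This contradicts (15). $\square$

## C Proof of Theorem 3.3

**Preliminaries.** We use Beurling's (1989) method of weak limits. The Vandermonde argument is adapted from multicoset sampling (Venkataramani & Bresler, 2000). The passage from the supremum norm to $L^2$ is as in Olevskii & Ulanovskii (2012).

**Proposition 5.** *Fix $3\le R<\sqrt{3\pi}$. There is a constant $C_R$ such that, for the twisted sampling and large $N$, every $f\in\Pi_{RN}$ satisfies $\|f\|_\infty\le C_R\max_{\mathcal V}|f|$.*

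*Proof.* Otherwise there is a sequence with $N\to\infty$, $\|f\|_\infty=|f(x_N)|=1$ and $\max_{\mathcal V}|f|\to0$. By symmetry, we may take $x_N$ in the northern hemisphere.

Magnify the sphere by a factor $N$ about $x_N$. By Bernstein's inequality, a subsequence converges locally uniformly to a function $F\ne0$ on the plane, with $|F|\le1$. It vanishes at all limits of samples. On each great circle, $f$ is a trigonometric polynomial of degree at most $RN$. So $F$ has exponential type at most $R$ on every line, and its spectrum lies in the disc of radius $R$. We show that $F=0$. After passing to a subsequence, one of two cases holds.

*Case 1: $N\theta(x_N)$ is bounded.* Center the plane at the pole, and rescale it so that the limit rings have radii $j=1,2,\dots$. The spectral radius becomes $\rho=2R/\sqrt6<2.51$, and $|F(\zeta)|\le e^{\rho|\operatorname{Im}\zeta|}$ on $\mathbb C^2$.

Let $G_m(r)$ be the angular Fourier coefficients of $F$. Each is bounded on $\mathbb R$, is even or odd, and has spectrum in $[-\rho,\rho]$. Shifting the angle by $\pm i$ gives
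$$|G_q(j)|\le e^{\rho j\sinh1-|q|}\le e^{3j-|q|}.$$
Since $F$ vanishes at $4j$ equally spaced points of ring $j$,
$$|G_m(j)|\le\sum_{l\ne0}|G_{m+4jl}(j)|\le Ce^{|m|-j}.$$
Proposition 4 gives $G_m=0$ for all $m$.

*Case 2: $N\theta(x_N)\to\infty$.* With axes pointing east and south, the samples converge along a subsequence to the rows
$$\Big\{\Big(\frac\pi\gamma(l+\tau_k),\ \frac\gamma3k+Y_0\Big):l,k\in\mathbb Z\Big\}.$$
Here $\gamma=\sqrt6/\cos(\theta/2)$ in the cap and $\gamma=2/\sin\theta$ in the belt, evaluated at the limiting colatitude. The two formulas agree at the junction, and $2\le\gamma\le6/\sqrt5$.

If $j_0$ is the ring nearest to $x_N$, then $\tau_k$ is the limit of $t_{j_0+k}-n_{j_0+k}\varphi(x_N)/(2\pi)$ modulo $1$. According to whether or not $N-j_0\to+\infty$, there are constants $\alpha,\beta$ such that either

- (a) $\gamma\ge\sqrt6$ and $\tau_k=\alpha+\beta k+k^2/59$ for all $k$; or
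- (b) $\tau_k=\alpha+k/2$ for all large $k$.

A smooth $2\gamma$-periodic multiplier in the horizontal frequency is an absolutely convergent sum of translations by multiples of $\pi/\gamma$. It therefore preserves vanishing at the limit samples. By a partition of unity, we may assume that the horizontal spectrum lies within an arbitrarily small $\epsilon$ of $\xi_0+2\gamma\mathbb Z$, where $0\le\xi_0<2\gamma$. Since $R+\epsilon<2\gamma$, we have $F=F_1+F_2$, with $F_1,F_2$ bounded and with horizontal spectra near $\xi_0$ and $\xi_0-2\gamma$.

On row $k$, the function $F_1+e^{2i\gamma X-2\pi i\tau_k}F_2$ of the horizontal variable $X$ agrees with $F$ at the samples, so it vanishes there. Its spectrum lies in an interval of length $2\epsilon<2\gamma$, so it is zero. Fix $X$, and let $u_k$ and $v_k$ be the values of $F_1$ and $-e^{2i\gamma X}F_2$ on row $k$. Then
$$v_k=e^{2\pi i\tau_k}u_k .\tag{16}$$
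It suffices to prove $u=v=0$. Indeed $\gamma R/3<\pi$, so the values on the rows determine $F_1$ and $F_2$.

If $F_1$ or $F_2$ is zero, (16) finishes the proof. Otherwise the spectra of $u$ and $v$ lie in arcs $[-h_1,h_1]$ and $[-h_2,h_2]$. By concavity of $\xi\mapsto\sqrt{R^2-\xi^2}$, we may take
$$h_1+h_2\le\frac{2\gamma}3\sqrt{R^2-\gamma^2}+o_{\epsilon\to0}(1).\tag{17}$$

In case (b), the main term of (17) is at most $R^2/3<\pi$. So the spectrum of $v_k-e^{2\pi i\alpha}(-1)^ku_k$ lies in two disjoint closed arcs, centered at $0$ and $\pi$. This sequence vanishes on a half-line. Its generating function is thus holomorphic in a disc and has zero boundary values on an arc, so it is zero. Since the two arcs are disjoint, $u=v=0$.

In case (a), the main term of (17) decreases for $\gamma\ge\sqrt6$. For small $\epsilon$, we get $h_1+h_2<3.03<57\pi/59$, because $\frac{2\sqrt6}3\sqrt{3\pi-6}<3.023$. Absorb $e^{2\pi i(\alpha+\beta k)}$ into $u_k$, which only translates its arc. Then $v_k=\zeta^{k^2}u_k$, with $\zeta=e^{2\pi i/59}$.

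Smooth $(2\pi/59)$-periodic multipliers commute with multiplication by $\zeta^{k^2}$. After another partition of unity, we may write
$$u_k=\sum_{r\in I}\zeta^{rk}U_r(k),\qquad v_k=\sum_{s\in J}\zeta^{sk}V_s(k),$$
where all $U_r$ and $V_s$ have spectrum in one arc of length $2\epsilon$. The sets $I,J$ consist of consecutive residues modulo $59$, and
$$|I|+|J|\le\frac{59}\pi(h_1+h_2+2\epsilon)+2<59 .$$

Completing the square shows that the discrete Fourier transform of $\zeta^{k^2}$ is a nonzero multiple of $\zeta^{-p^2/4}$, with division modulo $59$. Hence, for every $k$,
$$\sum_{r\in I}(\zeta^{s/2})^r\,\zeta^{-r^2/4}U_r(k)=0\qquad(s\notin J).$$
This is a Vandermonde system with at least $|I|$ distinct nodes. So every $U_r$ is zero, and $u=v=0$. $\square$

**Stability.** By monotonicity in $L$, we may assume that $\varepsilon$ is small. Let $f\in\Pi_{(\sqrt{3\pi}-\varepsilon)N}$. Let $P_x$ be the kernel (4) centered at $x$, with $r=1$ and $Q=\lfloor\varepsilon N/2\rfloor$. Proposition 5, applied to $fP_x$, gives
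$$|f(x)|^2\le C_\varepsilon\sum_{y\in\mathcal V}|f(y)|^2P_x(y)^2 .$$
Integrating in $x$ gives $\|f\|\le C_\varepsilon\|Tf\|$. For $L=3N-1$, the finitely many remaining values of $N$ are covered by Theorem 3.1.

**Optimality.** The phase
$$S'=2N\varphi+\frac{3\pi N}4z-\frac{\pi(N+1)}2$$
lies in $\pi\mathbb Z$ at all belt samples. Moreover
$$|\nabla S'|^2=N^2\Big(\frac4{\sin^2\theta}+\frac{9\pi^2}{16}\sin^2\theta\Big)$$
equals $3\pi N^2$ where $\sin^2\theta=8/(3\pi)$, a latitude inside the belt.

Let $\chi$ be a fixed bump of small radius $\eta$ centered on that latitude, and put $F=\chi\sin S'$. Then $TF=0$, and
$$\|(\Delta-3\pi N^2)F\|\le(C\eta+o(1))N^2\|F\|.$$
Let $f$ be the projection of $F$ on $\Pi_{(\sqrt{3\pi}+\varepsilon)N}$. The spectral theorem and (3) give $\|F-f\|+\|Tf\|\le(C_\varepsilon\eta+o(1))\|F\|$. Since $\eta$ is arbitrary, $\sigma\to0$. $\square$

## D Proof of Theorem 3.4

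*(i)* Let $\kappa=\sqrt6$ for HEALPix and $\kappa=\sqrt{3\pi}$ for the twisted sampling. For $x\in\mathcal V$, let $P_x$ be the kernel (4) centered at $x$, with $r\ge2$ and $Q=\lfloor\varepsilon N/(2r)\rfloor$. Then $P_x(x)=1$, $\nabla P_x(x)=0$ and $|\Delta P_x(x)|\le CN^2$.

On $\Pi_{(\kappa-\varepsilon/2)N}$, consider the functional
$$\lambda_x(u)=N^{-2}\big(\Delta u(x)-u(x)\Delta P_x(x)\big).$$
By Theorem 3.2 or 3.3,
$$|\lambda_x(u)|\le CN\|u\|\le C_\varepsilon\Big(\sum_{y\in\mathcal V}|u(y)|^2\Big)^{1/2}.$$
So $\lambda_x(u)=\sum_yb_{xy}u(y)$, with real coefficients $|b_{xy}|\le C_\varepsilon$. Taking $u=fP_x$ gives the exact formula
$$N^{-2}\Delta f(x)=\sum_{y\in\mathcal V}b_{xy}P_x(y)f(y),\qquad f\in\Pi_{(\kappa-\varepsilon)N}.$$

Let $\mathbf A$ keep the terms with $\operatorname{dist}(x,y)\le e\pi/Q$. By separation, each row and column has at most $C_\varepsilon r^2$ entries, so $\|\mathbf A\|\le C_\varepsilon r^2$. By (4), the discarded matrix has absolute row and column sums at most $C_\varepsilon r^2e^{-2r}$. Schur's test and (3) give the claim with $r=\lceil C_\varepsilon\log(1/\eta)\rceil$.

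*(ii)* Put $\tau=\varepsilon/5$. Apply Proposition 1 with $\psi=\chi$ and a small fixed box size $\eta_0$, depending only on $\varepsilon$. Then $k\ge c_\varepsilon N$. The functions
$$f_+=f_{\tau+1},\qquad f_-=-f_{\tau-1}$$
lie in $\Pi_{(\sqrt6+\varepsilon)N}$ and have norm at most $1$. Since $e^{2iS}=-1$ at the samples in the box,
$$\|T(f_+-f_-)\|\le Ce^{-k}.$$

The inner box contains at least $c\eta_0^3n$ samples, so $\|Tf_+\|\ge c\eta_0^{3/2}$. By the definition of $f_\pm$ and by (3),
$$\|N^{-2}T\Delta f_\pm-6(1\pm\tau)^2Tf_\pm\|\le C\eta_0^{7/2}.$$
For $\eta_0$ small and $N$ large, it follows that
$$N^{-2}\|T\Delta(f_+-f_-)\|\ge c\tau\eta_0^{3/2}-C\eta_0^{7/2}-Ce^{-k}\ge c_\varepsilon .$$

Replace $f_\pm$ by their real parts or by their imaginary parts, whichever keeps at least half of this lower bound. If $\Psi$ has Lipschitz constant at most $e^{k/2}$, then $\|\Psi(Tf_+)-\Psi(Tf_-)\|\le Ce^{-k/2}$. By the triangle inequality, $\Psi$ has error at least $c_\varepsilon$ on one of the two signals. $\square$
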